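# Learning without convergence in autoregressive generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Two generative models *converge* if, after training on independent data sets, they turn the same seed into nearly the same sample. Maillard and Goldt showed that linear models in dimension $d$ converge from $n\asymp d$ samples, in step with the Kullback–Leibler (KL) divergence per coordinate. How far does this extend to autoregressive models? For their Gaussian model, we compute the best overlap that sampling one coordinate at a time can achieve, and find that the linear scale survives. For discrete tokens it can fail badly. We construct a family of distributions on sequences of length $d$, with $d^2$ parameters and a vocabulary of size $2d^2$, whose per-token KL divergence can be made to vanish once $n\gg d$. Yet convergence on this family takes order $d^2$ samples with an unrestricted sampler, and order $d^3$ with a token-by-token sampler. More generally, with $p\ge d$ parameters, a vocabulary of size $2p$ and a seed consumed in blocks of $b$ tokens, the sample complexity of our example is $\Theta(\min\{p^2/d,\ pd/b\})$. The lower bound holds for every learner whose per-token divergence $\mathrm{KL}(\text{model}\,\|\,\text{truth})/d$ is below a small constant, whatever its architecture, even if the two training runs share all their randomness.

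## 1 Introduction

Kadkhodaie, Guth, Simoncelli and Mallat [1] proposed a test of generalisation that needs no access to the true distribution: train two models on disjoint data, give them the same seed, and compare the outputs. Diffusion models pass this test once the training sets are large enough.

For linear models, the test is now well understood [2, 3]. Maillard and Goldt [2] computed the overlap $q$ of the two outputs on spiked Gaussian data and showed that it rises from zero to one on the scale $n\asymp d$. They also related it to the KL divergence per coordinate $\mathcal D$ between learnt and true distributions. In particular, their bounds give

$$1-q\le 2\mathcal D, \tag{1}$$

so an accurate linear model has necessarily converged. They left the extension to autoregressive models as their main open question.

Two other lines of work bear on this question. The first concerns coupling. With shared randomness, samples from two distributions can be made to differ with probability at most twice their total variation distance [4, 5]. Beiglböck and Zona [6] showed that coupling step by step loses a sharp factor $\sqrt d$ in Pinsker's inequality. These statements concern two *given* distributions. They do not limit what learning can achieve, because a learner can round its estimates so that both runs return the same model.

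Such rounding is the subject of the second line of work, on replicable learning [7]. Reproducing all $p$ coordinates of an estimated mean costs roughly $p$ observations per coordinate [8, 9]. A quadratic cost in the number of rounds also appears when problems are presented adaptively, one after another [10]. In the convergence test, however, only one sample has to be reproduced, and the learner holds all the data from the start. It can stabilise its estimates jointly, and it can distort its model to avoid the unstable ones.

Here, we give an example on which we determine the best that any such strategy can do (Table 1). In Section 2, we define the test for autoregressive models, solve the linear case, and record a weak substitute for (1) that holds for every distribution on token sequences. In Section 3, we prove that on our example no accurate learner can beat the better of two simple strategies by more than a constant factor.

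| Goal | Sample size | For $p=d^2$ |
|---|---|---|
| Small per-token KL divergence | $O(p/d)$ | $O(d)$ |
| Convergence, unrestricted sampler | $\Theta(p)$ | $\Theta(d^2)$ |
| Convergence, blocks of $b$ tokens | $\Theta(\min\{p^2/d,\ pd/b\})$ | $\Theta(d^3/b)$ |
| Convergence, token by token | $\Theta(\min\{p^2/d,\ pd\})$ | $\Theta(d^3)$ |

**Table 1: Learning and convergence for the family of Section 3.** The sequences have length $d$ and the family has $p\ge d$ parameters. The last three rows are optimised over all accurate learners and all samplers of the stated type.

## 2 Convergence in autoregressive models

Let $\mathsf P^\star$ be a distribution on sequences of $d$ tokens. A *learner* maps a training set $\mathcal X$ of $n$ independent sequences, together with a random training seed $\omega$, to an arbitrary distribution $\hat{\mathsf P}$ on sequences. Following [2], we measure its accuracy by

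$$\mathcal D:=\frac1d\,\mathbb E\,\mathrm{KL}(\hat{\mathsf P}\,\|\,\mathsf P^\star).$$

A *$b$-block sampler* maps a model $\mathsf P$ and a seed $z=(z_1,\dots,z_{\lceil d/b\rceil})$ with independent components to a sequence. We split the sequence into consecutive blocks of $b$ tokens, the last possibly shorter, and require two things:

1. Block $j$ is a measurable function of $\mathsf P$ and $z_1,\dots,z_j$.
2. Given $z_1,\dots,z_{j-1}$, the law of block $j$ is its conditional law under $\mathsf P$ given the preceding blocks.

The case $b=1$ is *token-by-token* sampling, and includes inverse-CDF and Gumbel-max decoding. The case $b=d$ includes every exact sampler. We impose no computational restriction, and the sampler may inspect the whole model.

We train on independent sets $\mathcal X,\mathcal X'$ with the same $\omega$, and generate $x,x'$ with the same $z$. For a finite vocabulary, the convergence overlap is

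$$q:=\mathbb E\,\frac1d\sum_{t=1}^d\mathbf 1\{x_t=x'_t\}.$$

This is the normalised inner product of [2], applied to one-hot encodings and averaged over the data.

### 2.1 Linear models still converge at linear sample complexity

Consider first the setting of [2] without regularisation. The tokens are real, $\mathsf P^\star=\mathsf N(0,I_d+\beta uu^\top)$ for a unit vector $u$, and $\hat{\mathsf P}=\mathsf N(0,\hat\Sigma)$, where $\hat\Sigma$ is the empirical covariance. The overlap is $q=\mathbb E\,|\langle x,x'\rangle|/(\|x\|\|x'\|)$.

**Proposition 1.** *Fix $\beta\ge0$, and let $d\to\infty$ with $n/d\to\gamma\in(0,\infty)$. The supremum of $q$ over token-by-token samplers tends to*

$$q_{\rm AR}(\gamma)=\begin{cases}\gamma/2,&\gamma\le1,\\[2pt] 1-1/(2\gamma),&\gamma\ge1.\end{cases}$$

*This limit is attained by applying the Cholesky factor of $\hat\Sigma$ to a Gaussian seed.*

The proof is in Appendix A. The overlap found in [2] for the symmetric square root behaves like $\gamma$ for small $\gamma$ and like $1-1/(4\gamma)$ for large $\gamma$. In both limits, autoregressive sampling therefore costs a factor of two in data.

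### 2.2 A much smaller KL divergence guarantees convergence for discrete tokens

The *Gumbel-max rule* draws from a law $R$ on a finite set by returning the $y$ that minimises $E_y/R(y)$, where the $E_y$ are independent standard exponentials. Applying it to each block, with a fresh family of exponentials, gives a $b$-block sampler.

**Proposition 2.** *For every finite vocabulary, every $\mathsf P^\star$ and every learner, the blockwise Gumbel-max sampler satisfies*

$$1-q\le\sqrt{8\,\lceil d/b\rceil\,d\,\mathcal D}. \tag{2}$$

This follows by combining the argument of [6] with the coupling bound of [5]; see Appendix B. For $b=1$, it asks for $\mathcal D\ll d^{-2}$, where (1) only asks for $\mathcal D\ll1$. We now show that better learners and samplers cannot close this gap.

## 3 A family that is learnt long before it converges

### 3.1 The question–answer model

Fix $\delta\in(0,1)$, put $k=\lfloor\delta d/2\rfloor$, and let $p\ge d$ be a power of two. A token is a pair $(i,a)\in\mathcal V:=[p]\times\{\pm1\}$, which we read as a question and its answer. For $\theta\in[-\frac12,\frac12]^p$, let

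$$\nu_\theta(i,a)=\frac{1+a\theta_i}{2p}.$$

The question is uniform, and the answer to question $i$ has mean $\theta_i$. Perturbations of this form are standard in distribution testing [11].

Under $\mathsf P_\theta$, the first $k$ tokens are independent draws from $\nu_\theta$. We call them the *message*. The other tokens are its Reed–Solomon checks: we identify $\mathcal V$ with the field of $2p$ elements, fix $d$ distinct points of the field, and require the sequence to list the values at these points of a polynomial of degree less than $k$. Two valid sequences with different messages then agree in fewer than $k$ positions.

This family is easy to learn. A training set contains each question $N:=nk/p$ times on average. Let $\hat\theta_i$ be the sum of the message answers to question $i$, divided by $N$ and clipped to $[-\frac12,\frac12]$. Then $\mathbb E(\hat\theta_i-\theta_i)^2\le1/N$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(\nu_{\hat\theta}\|\nu_\theta)\le\frac4{3p}\|\hat\theta-\theta\|^2$, so the model $\mathsf P_{\hat\theta}$ has

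$$\mathcal D\le\frac{4p}{3nd}. \tag{3}$$

### 3.2 No accurate learner converges early

We write $\bar q$ and $\bar{\mathcal D}$ for the averages of $q$ and $\mathcal D$ when $\mathsf P^\star=\mathsf P_\theta$ and $\theta$ is uniform on $[-\frac12,\frac12]^p$.

**Theorem 3.** *For every $\delta\in(0,1)$ there are $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, let $p\ge d$ be a power of two, let $1\le b\le d$, and put*

$$n_\star:=\min\Big\{\frac{p^2}{d},\ \frac{pd}{b}\Big\}.$$

*(i) If $n\le c\,n_\star$, then every learner with $\bar{\mathcal D}\le c$ and every $b$-block sampler have $\bar q\le\delta$.*

*(ii) For every $\varepsilon>0$ there is $C=C(\delta,\varepsilon)$ such that, if $n\ge Cn_\star$, some learner and some $b$-block sampler have $\mathcal D\le\varepsilon$ and $q\ge1-\delta$ for every $\theta$.*

Take $p=d^2$, $b=1$ and $d^2\ll n\ll d^3$. By (3), the KL divergence of the *entire sequence* tends to zero, so the two empirical models are asymptotically identical in total variation. Their samples still agree on at most a fraction $\delta$ of the tokens on average. Giving up accuracy, all the way to a small constant divergence per token, does not help.

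At $n=\lfloor cd^3/b\rfloor$, the same example has $\mathcal D=O_\delta(b/d^2)$ and $\bar q\le\delta$. The scale of $\mathcal D$ required by (2) is therefore optimal for every $b$.

The two terms of $n_\star$ correspond to two strategies. One keeps the empirical estimate and relies on the sampler, which takes $pd/b$ samples. The other uses the training seed to make the two models exactly equal, which takes $p^2/d$ samples.

### 3.3 Each block carries its own risk of disagreement

The proof of (i), given in Appendix C, follows the first disagreement between the two runs. An accurate model must produce answers that are correlated with the corresponding entries of $\theta$. With the seed held fixed, its output must therefore change as $\theta$ moves. The data locate each $\theta_i$ only to within about $N^{-1/2}$, so some of these changes also separate the two runs.

We show that, unless $N\gtrsim p$ or the runs have probably separated already, a block of $b$ tokens contains the *first* disagreement with probability at least of order $\sqrt{b/N}$. These events are disjoint, and there are about $k/b$ blocks. Hence $N\gtrsim\min\{p,\,k^2/b\}$.

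The main tool is integration by parts in $\theta$, as in fingerprinting arguments [12], and the underlying picture is the isoperimetric view of replicability in [9]. The new difficulty is to charge each block separately, when a single instability of the learner could affect all blocks at once. We do so by averaging over the seed of the current block with the past held fixed. This spreads the block's dependence on $\theta$ over all $p$ coordinates, after which instability of the prefix can account for only a fraction of order $\sqrt{N/p}$ of it.

## 4 Discussion: what a failed convergence test means

Maillard and Goldt found that linear models can pass the convergence test before they recover the principal latent direction. Our example shows a failure in the opposite direction. Two models can estimate their parameters accurately, match the truth in total variation, and still fail the test under every token-by-token sampler. For sequence models, low overlap alone is thus not evidence of poor learning.

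The checks in our construction serve only to turn one differing token into a macroscopic difference. The proof bounds the probability that the two messages coincide. As a statement about exact agreement, it therefore already applies to independent tokens.

Some accuracy assumption is needed in Theorem 3, since a constant output always converges. The direction of the KL divergence also matters. Put mass $1-e^{-\sqrt d}$ on one fixed sequence and the remaining mass on a good model. The per-token test loss increases by at most $d^{-1/2}$, while $q\to1$. The direction used in [2], which we have kept, penalises this collapse.

## 5 Concluding perspectives

Theorem 3 concerns a worst-case family, with a large vocabulary and a long memory, and makes no claim about natural language. Proposition 1 shows that other data behave much better. It would be useful to find a measurable property of a sequence distribution, such as the rate at which it forgets a changed token, that locates it between these two cases. We have also not determined the sharp rates for bounded vocabularies, or the limiting overlap when $n/n_\star$ is held fixed.

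---

# SUPPLEMENTAL MATERIAL

## A Linear autoregressive models

*Proof of Proposition 1.* Let $\ell=\min(n,d)$ and $\Sigma^\star=I_d+\beta uu^\top$. Almost surely $\hat\Sigma=LL^\top$, where $L$ is a $d\times\ell$ lower-trapezoidal matrix with positive diagonal. Write $x=L\zeta$. For any token-by-token sampler, $\zeta_t$ depends on the seed only through $z_1,\dots,z_t$, and it is standard Gaussian given the data and $z_1,\dots,z_{t-1}$. In particular, $\zeta\sim\mathsf N(0,I_\ell)$ given the data. The same holds for $x'=L'\zeta'$.

**Normalisation.** Given the data, $\|x\|^2$ has mean $\operatorname{Tr}\hat\Sigma$ and variance $2\operatorname{Tr}\hat\Sigma^2$. Since $\operatorname{Tr}\hat\Sigma/d\to1$ in $L^1$ and $\mathbb E\operatorname{Tr}\hat\Sigma^2=O(d)$, we have $\|x\|^2/d\to1$ in $L^1$. Hence $q=\mathbb E|\langle x,x'\rangle|/d+o(1)$, uniformly over samplers.

**Off-diagonal terms.** Put $B=L^\top L'$, so that $\langle x,x'\rangle=\sum_{s,t}B_{st}\zeta_s\zeta'_t$. The terms with $s<t$ form a martingale in $t$, whose second moment given the data is $\sum_{s<t}B_{st}^2$. The terms with $s>t$ are symmetric. As $\mathbb E\|B\|_F^2=\operatorname{Tr}(\Sigma^\star)^2=O(d)$, both sums are $O(\sqrt d)$ in $L^1$.

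**Diagonal terms.** Let $L^\star$ be the Cholesky factor of $\Sigma^\star$. By the Bartlett decomposition, $L=L^\star T$, where $T$ has independent entries with $nT_{tt}^2\sim\chi^2_{n-t+1}$ and $T_{it}\sim\mathsf N(0,1/n)$ for $i>t$. Since $\Sigma^\star\succeq I_d$, we have $L^\star_{tt}\ge1$. Using $\mathbb E\,TT^\top=I_d$,

$$\mathbb E\|L-T\|_F^2=\|L^\star-I_d\|_F^2=2d+\beta-2\operatorname{Tr}L^\star\le\beta .$$

Moreover, $\sum_{i>t}T_{it}T'_{it}$ has second moment at most $d/n^2$. By Cauchy–Schwarz, $\mathbb E\sum_t|B_{tt}-T_{tt}T'_{tt}|=O(\sqrt d)$. Since $\mathbb E|\zeta_t\zeta'_t|\le1$ given the data,

$$q\le\frac1d\sum_{t\le\ell}(\mathbb E\,T_{tt})^2+o(1)=\int_0^1\Big(1-\frac s\gamma\Big)_+ds+o(1).$$

Equality holds up to $o(1)$ when $\zeta=\zeta'$, which is the Cholesky sampler. The integral equals $q_{\rm AR}(\gamma)$. ∎

## B Upper bounds

We use the following result [5, Theorem 3]: if the Gumbel-max rule is applied to two laws $R,R'$ on a finite set with the same exponentials, the outputs differ with probability at most $2\,\mathrm{TV}(R,R')$.

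*Proof of Proposition 2.* Fix $\hat{\mathsf P}$, and run the sampler on $\hat{\mathsf P}$ and $\mathsf P^\star$ with the same seed. Let $K_j$ be the KL divergence between their conditional laws for block $j$, evaluated at the prefix generated by $\hat{\mathsf P}$. By the result above and Pinsker's inequality, the first disagreement occurs in block $j$ with probability at most $\mathbb E\sqrt{2K_j}$.

The chain rule gives $\sum_j\mathbb EK_j=\mathrm{KL}(\hat{\mathsf P}\|\mathsf P^\star)$. By Cauchy–Schwarz, the two sequences differ with probability at most $(2\lceil d/b\rceil\,\mathrm{KL}(\hat{\mathsf P}\|\mathsf P^\star))^{1/2}$. Averaging over training and adding the bounds for the two runs gives (2). ∎

*Proof of Theorem 3(ii).* Suppose first that $n\ge Cpd/b$. By (2) and (3), the model $\mathsf P_{\hat\theta}$ has $\mathcal D\le4/(3C)$ and $1-q\le5/\sqrt C$, which suffices for large $C$.

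Now suppose that $n\ge Cp^2/d$. Taking $d_0$ large enough that $k\ge\delta d/4$, we have $N\ge C\delta p/4$. We use the standard combination of noise and correlated sampling [8]. Let $R_{\hat\theta}$ be the law obtained by adding $\mathsf N(0,\eta^2I_p)$ to $\hat\theta$ and moving each coordinate to the nearest point of $\eta\mathbb Z\cap[-\frac12,\frac12]$. Draw $\tilde\theta\sim R_{\hat\theta}$ by the Gumbel-max rule, using the training seed, and return $\mathsf P_{\tilde\theta}$.

Then $\mathbb E(\tilde\theta_i-\theta_i)^2\le3(1/N+2\eta^2)$, so $\mathcal D\le4/N+8\eta^2$. Pinsker's inequality for the two Gaussians gives

$$\mathbb P(\tilde\theta\ne\tilde\theta')\le\frac{\mathbb E\|\hat\theta-\hat\theta'\|}{\eta}\le\frac2\eta\sqrt{\frac pN}.$$

Equal models produce equal samples. It remains to choose $\eta$ small and then $C$ large. ∎

## C The lower bound

Throughout, $\theta$ is uniform on $[-\frac12,\frac12]^p$. Given $\theta$, the training sets $\mathcal X,\mathcal X'$ are drawn independently from $\mathsf P_\theta^{\otimes n}$. Recall that $N=nk/p$.

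### C.1 Reduction to a single block

We first state the estimate for one block, and prove it in C.2. In the application, $F$ is the prefix, $Y$ the current block, $S$ the randomness used so far, and $Z$ the current part of the seed.

**Lemma 4.** *Let $1\le m\le p$. Let $S,Z$ be independent of each other and of $(\theta,\mathcal X,\mathcal X')$. Let $F=F(\mathcal X,S)$ take finitely many values, let $Y=Y(\mathcal X,S,Z)\in\mathcal V^m$, and define $F',Y'$ by replacing $\mathcal X$ with $\mathcal X'$. Write $R_{\mathcal X,S}$ for the law of $Y$ given $(\mathcal X,S)$, and put*

$$r=\mathbb P(F=F',\,Y=Y'),\qquad \Delta=\mathbb P(F=F',\,Y\ne Y'),\qquad \epsilon=\frac1m\,\mathbb E\,\mathrm{KL}(R_{\mathcal X,S}\|\nu_\theta^{\otimes m}).$$

*Then*

$$r^2\le300\left(\sqrt\epsilon+\frac1{\sqrt m}+\sqrt{\frac Np}+\Delta\sqrt{\frac Nm}\right).$$

*Proof of Theorem 3(i).* Let $\rho$ be the probability that the two messages coincide. Since $\bar{\mathcal D}$ is finite, the learnt models are almost surely supported on valid sequences. Therefore $\bar q\le\rho+k/d\le\rho+\delta/2$, and it suffices to prove $\rho\le\delta/2$.

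Choose an integer $m_0$ with $300/\sqrt{m_0}\le\delta^2/8$. Choose $d_0$ so that $k\ge\max(m_0,\delta d/4)$ for $d\ge d_0$. We form $J$ consecutive groups of $m$ message tokens as follows.

- If $bm_0\le k$, take $m=bm_0$ and $J=\lfloor k/m\rfloor$. For group $j$, let $Y$ be its tokens and $F$ the preceding tokens. Let $Z$ consist of the seeds of its blocks, and $S$ of $\omega$ and all earlier seeds.
- Otherwise, take $m=k$ and $J=1$. Let $Y$ be the message, $F$ a constant, $S=\omega$ and $Z=z$.

In both cases $m_0\le m\le bm_0$ and $Jm\ge k/2$. By the definition of a block sampler, $R_{\mathcal X,S}$ is the conditional law of the group under $\hat{\mathsf P}$ given the preceding tokens.

Let $r_j,\Delta_j,\epsilon_j$ be the quantities of Lemma 4 for group $j$. Equal messages imply equal prefixes, so $r_j\ge\rho$. The first disagreement lies in at most one group, so $\sum_j\Delta_j\le1$. The chain rule for KL gives $m\sum_j\epsilon_j\le d\bar{\mathcal D}$. Averaging the lemma over $j$ and using concavity of the square root,

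$$\rho^2\le300\left(\sqrt{\frac{2d\bar{\mathcal D}}k}+\frac1{\sqrt{m_0}}+\sqrt{\frac Np}+\frac{2\sqrt{Nbm_0}}k\right).$$

If $n\le cn_\star$, then $N/p=nk/p^2\le c$ and $Nb/k^2=nb/(pk)\le4c/\delta$. Together with $\bar{\mathcal D}\le c$, this gives

$$\rho^2\le\frac{\delta^2}8+300\sqrt c\left(\sqrt{8/\delta}+1+4\sqrt{m_0/\delta}\right).$$

For $c$ small enough in terms of $\delta$, the right-hand side is at most $\delta^2/4$. ∎

### C.2 Proof of Lemma 4

**A test statistic.** For $y\in\mathcal V^m$, let $\xi_i(y)$ be the indicator that question $i$ occurs in $y$. Let $a_i(y)$ be the answer at its first occurrence, and zero if there is none. With $w(t)=\frac14-t^2$ and $\partial_i=\partial/\partial\theta_i$, define

$$v_i=a_i(y)-\theta_i\xi_i(y),\qquad g_i=\partial_i[w(\theta_i)v_i]=w'(\theta_i)v_i-w(\theta_i)\xi_i,\qquad g(y,\theta)=\sum_ig_i .$$

On $[-\frac12,\frac12]$ we have $0\le w\le\frac14$ and $|w'|\le1$, and $w$ has mean $\frac16$. Hence $|v_i|\le\frac32\xi_i$ and $|g_i|\le\frac74\xi_i$.

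Let $\lambda=p(1-(1-1/p)^m)$ be the expected number of distinct questions among $m$ uniform ones. Since $m\le p$, we have $m/2\le\lambda\le m$.

**Consequences of accuracy.** Suppose first that $Y^\star\sim\nu_\theta^{\otimes m}$ given $\theta$. Conditionally on its questions, the $g_i$ are independent with means $-\xi_i/6$. The number of distinct questions has variance at most $m/2$, by the Efron–Stein inequality. Thus $g(Y^\star,\theta)$ has mean $-\lambda/6$ and variance at most $\frac{49}{16}m+\frac1{72}m\le4m$.

Marton's inequality [13] states that any law $R$ on $\mathcal V^m$ can be coupled with a product law $\nu^{\otimes m}$ so that the expected Hamming distance is at most $\sqrt{m\,\mathrm{KL}(R\|\nu^{\otimes m})/2}$. Applying it conditionally on $(\theta,\mathcal X,S)$ couples $Y$ with $Y^\star$ at expected distance at most $m\sqrt{\epsilon/2}$.

Changing one token affects at most two questions. It therefore changes $g$ by at most $7$, and the vector $\xi$ by at most $2$ in $\ell^1$. Writing $\mathbb E_Z$ for the average over $Z$ alone, we obtain

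$$\mathbb E\Big|g(Y,\theta)+\frac\lambda6\Big|\le2\sqrt m+5m\sqrt\epsilon, \tag{C.1}$$

$$\mathbb E\sum_i\Big|\mathbb E_Z\,\xi_i(Y)-\frac\lambda p\Big|\le2m\sqrt\epsilon. \tag{C.2}$$

**Consequences of limited data.** A training set is equivalent to $nk$ independent draws from $\nu_\theta$. Its Fisher information matrix is diagonal, with entries $N/(1-\theta_i^2)\le4N/3$. By Cauchy–Schwarz, every function $\phi$ of the training set with $|\phi|\le1$ satisfies $\|\nabla_\theta\mathbb E_\theta\phi\|\le2\sqrt N$.

For fixed $S$ and $Z$, and each attainable value $f$ of $F$, define

$$\mu_f(\theta)=\mathbb P_\theta(F=f),\qquad s_{fy}(\theta)=\mathbb P_\theta(Y=y\mid F=f),$$

where the probabilities are over $\mathcal X$ only. The function $\mu_f$ is positive and does not depend on $Z$. Apply the gradient bound to $\mathbf 1\{F=f\}$, and to $\mathbf 1\{F=f\}(\mathbf 1\{Y=y\}-s)$ with $s$ frozen at the current value of $s_{fy}$. This gives

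$$\|\nabla\mu_f\|\le2\sqrt N,\qquad \mu_f\|\nabla s_{fy}\|\le2\sqrt N. \tag{C.3}$$

Let $\langle\cdot\rangle$ denote the sum over $(f,y)$ followed by the expectation over $(\theta,S,Z)$. The two runs are independent given these three variables. Hence, for any function $G$,

$$\langle\mu s\,G(y,\theta)\rangle=\mathbb E\,G(Y,\theta),\qquad\langle\mu^2s^2\rangle=r,\qquad\langle\mu^2s(1-s)\rangle=\Delta. \tag{C.4}$$

**The vector field.** Let $\chi(s)=3s^2-2s^3$. On $[0,1]$ it satisfies $s^3\le\chi(s)\le\frac98s$ and $\chi'(s)=6s(1-s)$. For fixed $S$, put

$$A_{fi}(\theta)=\mathbb E_Z\sum_y\chi(s_{fy})\,v_i(y,\theta).$$

There are finitely many maps from training sets to $\mathcal V^m$, so this average is a finite mixture and $A_{fi}$ is smooth. Let $\bar A_{fi}$ be $A_{fi}$ clipped to $[-\tau,\tau]$, where $\tau=4m/p$, and let $\kappa_{fi}=\mathbf 1\{|A_{fi}|<\tau\}$. Define

$$V_i(\theta)=w(\theta_i)\sum_f\mu_f^3\,\bar A_{fi}.$$

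The function $V_i$ is Lipschitz and vanishes at $\theta_i=\pm\frac12$, so $\mathbb E\sum_i\partial_iV_i=0$. Almost everywhere, $\partial_i\bar A_{fi}=\kappa_{fi}\partial_iA_{fi}$. The product rule then gives $T_1+T_2+T_3=0$, where

$$T_1=\mathbb E\sum_f3\mu_f^2\sum_iw(\theta_i)\,\bar A_{fi}\,\partial_i\mu_f,$$

$$T_2=\Big\langle\mu_f^3\,\chi'(s_{fy})\sum_i\kappa_{fi}\,w(\theta_i)\,v_i\,\partial_is_{fy}\Big\rangle,$$

$$T_3=\mathbb E\sum_f\mu_f^3\sum_i\Big[w'(\theta_i)\bar A_{fi}-\kappa_{fi}\,w(\theta_i)\,\mathbb E_Z\sum_y\chi(s_{fy})\,\xi_i\Big].$$

**The contribution of the prefix.** The vector $(w(\theta_i)\bar A_{fi})_i$ has norm at most $\tau\sqrt p/4=m/\sqrt p$. By (C.3) and $\sum_f\mu_f^2\le1$,

$$|T_1|\le6m\sqrt{N/p}. \tag{C.5}$$

**The contribution of new disagreements.** The vector $(\kappa_{fi}w(\theta_i)v_i)_i$ has at most $m$ non-zero entries, each at most $\frac38$ in absolute value. By (C.3) and (C.4),

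$$|T_2|\le6\cdot\tfrac38\sqrt m\cdot2\sqrt N\,\langle\mu^2s(1-s)\rangle=\tfrac92\,\Delta\sqrt{mN}. \tag{C.6}$$

**The main term.** If $\kappa_{fi}=1$, the bracket in $T_3$ equals $H_{fi}:=\mathbb E_Z\sum_y\chi(s_{fy})g_i$. To treat the clipped coordinates, put

$$M_{fi}=\mathbb E_Z\sum_ys_{fy}\,\xi_i(y).$$

This is the conditional mean of $\mathbb E_Z\xi_i(Y)$ given $\theta$, $S$ and $F=f$. Since $\chi(s)\le\frac98s$, both $|A_{fi}|$ and $|H_{fi}|$ are at most $2M_{fi}$.

If $\kappa_{fi}=0$, then $M_{fi}\ge\tau/2\ge2\lambda/p$, so $M_{fi}\le2|M_{fi}-\lambda/p|$. In that case the bracket is $w'(\theta_i)\bar A_{fi}$, which differs from $H_{fi}$ by at most $4M_{fi}\le8|M_{fi}-\lambda/p|$. Using $\mu_f^3\le\mu_f$, Jensen's inequality and (C.2), we obtain

$$T_3\le\langle\mu^3\chi(s)\,g\rangle+16m\sqrt\epsilon .$$

By Cauchy–Schwarz and (C.4),

$$\langle\mu^3\chi(s)\rangle\ge\langle\mu^3s^3\rangle\ge\frac{\langle\mu^2s^2\rangle^2}{\langle\mu s\rangle}=r^2.$$

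Write $g=-\lambda/6+(g+\lambda/6)$. For the second part, use $\mu^3\chi(s)\le\frac98\mu s$, followed by (C.4) and (C.1). Since $\lambda\ge m/2$,

$$T_3\le-\frac m{12}r^2+\frac98\big(2\sqrt m+5m\sqrt\epsilon\big)+16m\sqrt\epsilon. \tag{C.7}$$

**Conclusion.** Substituting (C.5), (C.6) and (C.7) into $T_1+T_2+T_3=0$ and multiplying by $12/m$ gives

$$r^2\le260\sqrt\epsilon+\frac{27}{\sqrt m}+72\sqrt{\frac Np}+54\,\Delta\sqrt{\frac Nm},$$

which proves the lemma. ∎
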